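# Classical solutions of the Hamilton–Jacobi–Bellman equation for the controlled Kushner–Stratonovich equation with a resolving sensor on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted control of a partially observed diffusion on the $d$-dimensional torus. Its coefficients are smooth, its diffusion matrix may be controlled and degenerate, and its correlated noise is state-dependent but uncontrolled. The sensor is uncontrolled and *resolving*: infinitely many channels see every Fourier mode, at a suitable polynomial rate. An example is an arbitrarily faint noisy image of the state, blurred by a Bessel kernel of integer order $m\ge 3d+25$.

We prove that the value function is Fréchet $C^{2,\alpha}$ on the positive densities of a Sobolev space. It is the unique classical solution of its Hamilton–Jacobi–Bellman (HJB) equation that is Lipschitz in total variation. No convexity or large discount is assumed, and the cost need only be Lipschitz in total variation.

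If the generator is affine and the cost is strongly convex in the control, with Lipschitz control gradient, then every sufficiently regular positive initial density has exactly one optimal control. This control is a feedback of the filter, adapted both to the observation and to the innovation. Finite smoothness of the sensor is essential: for any $C^\infty$ sensor there are smooth costs whose value function is nowhere $C^{1,\alpha}$.

## 1. Introduction

### 1.1. Main result

Consider a signal $X$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$ and observations $Y^1,Y^2,\dots$ given by

$$
\begin{aligned}
dX_t&=b(X_t,\gamma_t)\,dt+\sigma^1(X_t,\gamma_t)\,dW^1_t+\sum_{k\le q}\sigma^2_k(X_t)\,dW^{2,k}_t,\\
dY^k_t&=h_k(X_t)\,dt+dW^{2,k}_t .
\end{aligned}\tag{1.1}
$$

We put $\sigma^2_k=0$ for $k>q$. The conditional law $\pi_t$ of $X_t$ solves the Kushner–Stratonovich (K-S) equation. Minimizing $\mathbb E\int_0^\infty e^{-t}L(\pi_t,\gamma_t)\,dt$ leads formally to

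$$
u(\mu)-\frac12\sum_k D^2u(\mu)\big[\mathcal N_k(\mu),\mathcal N_k(\mu)\big]-\min_{\gamma\in\Gamma}\Big\{L(\mu,\gamma)+Du(\mu)[\mathscr L^{\gamma*}\mu]\Big\}=0.\tag{1.2}
$$

Here $\mathscr L^\gamma$ is the generator of $X$ and

$$
\mathcal N_k(\mu)=(h_k-\mu(h_k))\mu-\operatorname{div}(\sigma^2_k\mu).
$$

Expanding the quadratic term gives the variational, mixed and Lions second derivatives in the equation of Wan and Xiong [26]. They derive it by assuming that $u$ is twice differentiable, and then turn to viscosity solutions. They name verification and optimal feedback as the next goals.

We show that the terms created by $h$ can themselves force $u$ to be twice differentiable. For smooth dynamics and a resolving sensor (Hypotheses 2.1 and 2.2, which fix a Sobolev index $s$), we prove the following.

1. **Regularity** (Theorem 5.1). The value function is $C^{2,\alpha}$ on positive densities in $H^s$, and (1.2) holds at every positive density in $H^{s+2}$. The control set is an arbitrary compact metric space.
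2. **Verification and uniqueness** (Theorem 5.2). No other classical solution is Lipschitz in total variation. From a positive $H^{s+2}$ density, a control is optimal exactly when it attains the minimum in (1.2) along its filter.
3. **Separation** (Theorem 6.2). Suppose also that the generator is affine and the cost strongly convex in the control (Hypothesis 6.1). From every positive $H^{s+2}$ density, the optimal control exists, is unique, and is a feedback of the filter adapted to the observation.

Any model with finitely many smooth channels becomes resolving when a suitable image of amplitude $\varepsilon$ is added. Its value changes by $O(\varepsilon)$ (Corollary 6.3).

Unlike [26], we work on the torus, with smooth coefficients, positive densities and infinitely many channels. Theorem 6.4 and Remark 6.5 show that the last two restrictions cannot simply be dropped.

### 1.2. Previous results

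The HJB equation on densities goes back to Mortensen [25]. Its general theory is one of viscosity solutions, in Hilbert spaces [17, 23] and on spaces of measures [2, 3, 26]. Verification results such as [19] assume a sufficiently regular solution.

Classical solutions are known in special cases. Wonham's separation theorem [27] treats linear systems with nonsingular observation matrix, whose filter is a nondegenerate finite-dimensional diffusion. Linear-quadratic problems have explicit solutions [4], and for finite-state signals the equation can be uniformly elliptic [8]. Martini [24] solves the uncontrolled equation classically for smooth data.

For nonlinear diffusions, Fleming and Pardoux [15] obtained optimal controls that may use extra randomness, and [13] obtained Markovian ones in a weak formulation. The survey [6] records existence of observation-adapted optimal controls as open. Theorem 6.2 gives existence and uniqueness for our class of models. It is a nonlinear counterpart of Wonham's theorem, with the resolving sensor replacing the nonsingular matrix.

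Smoothing and Schauder estimates in infinite dimensions are known along Cameron–Martin directions [5, 7, 18]. The semilinear theory requires the control to act in directions that the noise smooths [14, 16]. This condition is not available here (see Section 1.3). The $C^{1,1}$ results of [11] instead use convexity-type hypotheses. Delarue, Martini and Sodini [12] regularize HJB equations on $\mathcal P(\mathbb T)$ by a different noise. They obtain Sobolev solutions on atomic measures, without idiosyncratic diffusion.

| Reference | Model | Controlled | Notion of solution |
|---|---|---|---|
| Wonham [27] | linear Gaussian | yes | classical, finite-dimensional |
| Confortola–Fuhrman [8] | finite-state chain | yes | viscosity; classical if elliptic |
| Martini [24] | nonlinear diffusion | no | classical, for smooth data |
| [2, 3, 17, 23, 26] | nonlinear diffusion | yes | viscosity |
| This paper | nonlinear diffusion on $\mathbb T$, resolving sensor | yes | $C^{2,\alpha}$ on positive densities, for Lipschitz cost |

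We know of no earlier $C^2$ regularity theorem for (1.2) with general nonlinear controlled dynamics. No comparison theorem is used below.

### 1.3. Comments on the proof

Let $\rho$ be the unnormalized filter and $w=\log\rho$. In this variable the uncorrelated observation noise is additive, and for a blurred image its Cameron–Martin space is $H^m$. The paths of the noise are about $d/2$ derivatives rougher than $H^m$. The controlled drift $e^{-w}\mathscr L^{\gamma*}e^w$ loses up to two more derivatives. The control therefore acts outside the Cameron–Martin space, and Girsanov's theorem cannot remove it.

We use a second property of the value function: it is Lipschitz in the much weaker norm of $L^1$. Split a direction into low and high frequencies. The low frequencies belong to $H^m$, while the high frequencies are very small in $L^1$. When $m$ is large compared with the number of lost derivatives, smoothness along $H^m$ passes to all relevant directions with little loss (Proposition 4.3).

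A first application gives $C^{1,\nu}$ regularity, so the Hamiltonian is Hölder continuous. A second gives $C^{2,\alpha}$. The device of balancing an approximation error against high-order differences is borrowed from work on densities of probability laws by Debussche and Romito [10] and Bally and Caramellino [1].

Sections 2 and 3 set up the problem, and Section 4 contains the main estimates. Section 5 proves regularity and uniqueness. Section 6 treats optimal feedback and smooth sensors.

## 2. The separated problem

For an integer $n\ge0$, let $H^n$ be the real Sobolev space on $\mathbb T$ with norm $\|f\|_n=\|(1-\Delta)^{n/2}f\|_{L^2}$. We identify measures with their densities and write $\rho(f)=\int f\rho$. For $n>d/2$ put

$$
\mathcal O_n=\{\rho\in H^n:\min\rho>0\},\qquad
\mathcal O_n(R)=\{\rho:\|\rho\|_n\le R,\ \min\rho\ge1/R\},
$$

and $\mathcal D_n=\{\mu\in\mathcal O_n:\mu(1)=1\}$. Constants $C$ never depend on the control.

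**Hypothesis 2.1.** The set $\Gamma$ is a compact metric space. The functions $b,\sigma^1$ and their $x$-derivatives of all orders are continuous on $\mathbb T\times\Gamma$. For $k\le q$, the functions $\sigma^2_k,h_k$ are $C^\infty$. The cost $L:\mathcal P(\mathbb T)\times\Gamma\to\mathbb R$ is bounded and continuous in $\gamma$. It is Lipschitz in $\mu$ for total variation, uniformly in $\gamma$.

This includes $L(\mu,\gamma)=\mu(\ell(\cdot,\gamma))$ for any bounded Borel $\ell$ continuous in $\gamma$. The Lipschitz condition is weaker than the $\mathcal W_1$-Lipschitz condition of [26].

**Hypothesis 2.2 (resolving sensor).** There are integers $m>s\ge d+4$ with

$$
\vartheta:=\frac{m-s+2}{m}<\frac15
$$

such that:

- (i) $\sum_k\|h_k\|_{s+2}^2<\infty$;
- (ii) there is a bounded linear map $\mathcal T:H^m\to\ell^2$ with $\eta=\sum_{k>q}(\mathcal T\eta)_kh_k$ for all $\eta\in H^m$.

Throughout, $r=s-2$. Thus $H^r$ is an algebra embedded in $C^2$.

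**Example 2.3.** Suppose that, besides the first $q$ channels, we observe the image $z\mapsto\psi(z-X_t)$ in independent space-time white noise. Assume that $\psi$ is real and that

$$
c(1+|j|)^{-m}\le|\hat\psi(j)|\le C(1+|j|)^{-m},\qquad j\in\mathbb Z^d,
$$

for some $c>0$ and an integer $m\ge3d+25$. One may take $\psi=\varepsilon(1-\Delta)^{-m/2}\delta_0$ with any $\varepsilon>0$.

In a real orthonormal trigonometric basis $(f_k)_{k>q}$, the channels are $h_k(x)=\int\psi(z-x)f_k(z)\,dz$. The lower bound gives (ii). The upper bound gives (i) with $s=m-3-\lfloor d/2\rfloor$. Then $\vartheta=(5+\lfloor d/2\rfloor)/m<1/5$.

Set $a=\sigma^1\sigma^{1\top}+\sum_k\sigma_k^2\sigma_k^{2\top}$ and

$$
\mathscr L^\gamma f=\tfrac12a(\cdot,\gamma):\nabla^2f+b(\cdot,\gamma)\cdot\nabla f,\qquad
\mathscr B_kf=h_kf+\sigma_k^2\cdot\nabla f .
$$

A star denotes the formal $L^2$ adjoint.

We use the reference probability formulation of [15]. A *weak control* is a progressively measurable $\Gamma$-valued process $\gamma$ on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb Q)$. This space satisfies the usual conditions and carries independent $(\mathcal F_t)$-Wiener processes $Y^k$. The control is *strict* if it is progressively measurable for the augmented filtration of $Y$.

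From now on $\mathbb E$ refers to $\mathbb Q$. The state solves the Zakai equation

$$
d\rho_t=\mathscr L^{\gamma_t*}\rho_t\,dt+\sum_k\mathscr B_k^*\rho_t\,dY_t^k,\qquad\rho_0=\rho.\tag{2.1}
$$

Extend the cost by $L(\rho,\gamma)=\rho(1)L(\rho/\rho(1),\gamma)$. For $\rho\in\mathcal O_r$ define

$$
\mathcal J(\rho,\gamma)=\mathbb E\int_0^\infty e^{-t}L(\rho_t,\gamma_t)\,dt,\qquad
U(\rho)=\inf_{\gamma\text{ strict}}\mathcal J(\rho,\gamma).
$$

The function $U$ is positively $1$-homogeneous. The *value function* $u$ is its restriction to probability densities.

If $\rho(1)=1$, the physical probability on $[0,T]$ is $\mathbb P=\rho_T(1)\mathbb Q$. Put $\pi_t=\rho_t/\rho_t(1)$. Under $\mathbb P$, the innovations $\beta^k_t=Y_t^k-\int_0^t\pi_\tau(h_k)\,d\tau$ are independent Wiener processes, and

$$
d\pi_t=\mathscr L^{\gamma_t*}\pi_t\,dt+\sum_k\mathcal N_k(\pi_t)\,d\beta_t^k .
$$

This is the K-S equation, and $\mathbb E L(\rho_t,\gamma_t)=\mathbb E^{\mathbb P}L(\pi_t,\gamma_t)$.

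We also use a fictitious action $\circ\notin\Gamma$, defined by $\sigma^1(\cdot,\circ)=0$ and $b(\cdot,\circ)=\sum_{k\le q}\sigma_k^2h_k$. The corresponding solution of (2.1) is denoted by $\rho^\circ_t$.

The next two lemmas follow the classical arguments of [20, 21]. They allow actions in $\Gamma\cup\{\circ\}$ and use only Hypotheses 2.1 and 2.2(i).

**Lemma 2.4.** For $0\le n\le s$ and $z\in H^{n+2}$,

$$
2\langle z,\mathscr L^{\gamma*}z\rangle_n+\sum_k\|\mathscr B_k^*z\|_n^2\le C\|z\|_n^2,\qquad
\sum_k\langle z,\mathscr B_k^*z\rangle_n^2\le C\|z\|_n^4 .
$$

*Proof.* The channels $k>q$ satisfy $\sum_{k>q}\|h_kz\|_n^2\le C\|z\|_n^2$ by Hypothesis 2.2(i).

Write $\mathscr L^{\gamma*}=\frac12\sum V^2+V_0$. Here $V$ runs over $\mathscr B_1^*,\dots,\mathscr B_q^*$ and the derivatives along the columns of $\sigma^1$, and $V_0$ has order one. All these operators have smooth real coefficients, bounded uniformly in $\gamma$.

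For such an operator let $V^\dagger$ be its adjoint in $H^n$. Then $S=V+V^\dagger$ and $[S,V]$ are pseudodifferential operators of order zero. Both claims follow from

$$
2\langle z,Vz\rangle_n=\langle z,Sz\rangle_n,\qquad
\langle z,V^2z\rangle_n+\|Vz\|_n^2=\tfrac12\langle z,(S^2+[S,V])z\rangle_n .\qquad\square
$$

**Lemma 2.5.** Let $2\le n\le s+2$ and $\rho\in H^n$. Equation (2.1), read in $H^{n-2}$, has a unique adapted solution with continuous paths in $H^n$. It is linear in $\rho$. For $1\le p<\infty$ and $t,t'\le T$,

$$
\mathbb E\sup_{t\le T}\|\rho_t\|_n^p\le C_{p,T}\|\rho\|_n^p,\qquad
\mathbb E\|\rho_t\|_{L^1}\le\|\rho\|_{L^1},\tag{2.2}
$$

$$
\mathbb E\|\rho_t-\rho_{t'}\|_{n-2}^2\le C_T|t-t'|\,\|\rho\|_n^2 .\tag{2.3}
$$

If $\rho\ge c>0$, then $\rho_t>0$ and $\mathbb E\sup_{t\le T}\|1/\rho_t\|_\infty\le C_T/c$.

*Proof.* Uniqueness follows from Lemma 2.4 with $n=0$, Itô's formula, localization and Gronwall's lemma.

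For existence, realize $W^1$ on an independent Wiener space. Starting from $\Phi_0(x)=x$, solve

$$
d\Phi_t=\Big(b-\sum_{k\le q}\sigma_k^2h_k\Big)(\Phi_t,\gamma_t)\,dt+\sigma^1(\Phi_t,\gamma_t)\,dW_t^1+\sum_{k\le q}\sigma_k^2(\Phi_t)\,dY_t^k .
$$

An equation whose adapted coefficients have bounded spatial derivatives of all orders generates a continuous flow of smooth diffeomorphisms [21, §4.6].

Call a random variable *tame* if all its moments are bounded uniformly in the control. The variational equations and Sobolev embedding show that $\sup_{t\le T}\|D\Phi_t\|_{C^j}$ and $\sup_{t\le T}\|1/\det D\Phi_t\|_\infty$ are tame for every $j$. Hence

$$
\sup_{t\le T}\big\|f\mapsto f\circ\Phi_t^{\pm1}\big\|_{H^j\to H^j}\quad\text{is tame for every }j.\tag{2.4}
$$

Define

$$
Z_t=\sum_k\int_0^th_k\circ\Phi_\tau\,dY_\tau^k-\frac12\int_0^t\sum_kh_k^2\circ\Phi_\tau\,d\tau,\qquad
\zeta_t=(Z_t-\log\det D\Phi_t)\circ\Phi_t^{-1}.
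$$

By (2.4) and the Burkholder–Davis–Gundy inequality, $Z$ is continuous in $H^{s+2}$ and $\sup_t\|Z_t\|_{s+2}$ is tame.

Since $\sum h_k^2$ is bounded, $\sup_te^{\pm Z_t(x)}$ is tame uniformly in $x$. For $p>d$ we have $\|e^{\pm Z}\|_\infty\le C\|e^{\pm Z}\|_{L^p}(1+\|\nabla Z\|_\infty)$. Therefore

$$
\sup_{t\le T}\big(\|\zeta_t\|_{s+2}+\|e^{\pm\zeta_t}\|_{s+2}\big)\quad\text{is tame.}\tag{2.5}
$$

Now average over $W^1$:

$$
\rho_t=\mathbb E^{W^1}\big[e^{\zeta_t}\,\rho\circ\Phi_t^{-1}\big],\qquad\text{so that}\qquad
\rho_t(f)=\mathbb E^{W^1}\!\int f(\Phi_t)e^{Z_t}\rho\,dx.\tag{2.6}
$$

Itô's formula for $f(\Phi_t)e^{Z_t}$ and the stochastic Fubini theorem give (2.1).

Continuity, the first bound in (2.2) and the lower bound follow from (2.4), (2.5), dominated convergence and Jensen's inequality. The $L^1$ bound holds because $e^{Z_t(x)}$ has mean one. Finally, (2.3) follows from (2.1) and (2.2). $\square$

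For $\rho\in\mathcal O_{s+2}$, let $\tau_R$ be the exit time of $\rho_t$ from $\mathcal O_{s+2}(R)$. Lemma 2.5 gives

$$
\mathbb Q(\tau_R<T)\le C_{\rho,T}/R\quad\text{for every control.}\tag{2.7}
$$

## 3. Classical solutions of the HJB equation

For a function $\tilde u$ on $\mathcal D_s$, put $\tilde U(\rho)=\rho(1)\tilde u(\rho/\rho(1))$. Homogeneity gives $D^2\tilde U(\mu)[\mu,\cdot]=0$ whenever this derivative exists. Also $\mathcal N_k(\mu)=\mathscr B_k^*\mu-\mu(h_k)\mu$. Thus (1.2) for $\tilde u$ is equivalent to

$$
\tilde U(\rho)=\frac12\sum_kD^2\tilde U(\rho)[\mathscr B_k^*\rho,\mathscr B_k^*\rho]+\min_{\gamma\in\Gamma}\Big\{L(\rho,\gamma)+D\tilde U(\rho)[\mathscr L^{\gamma*}\rho]\Big\}.\tag{3.1}
$$

**Definition 3.1.** We call $\tilde u$ a *classical solution* if:

1. $\tilde U$ is Lipschitz for the $L^1$ norm;
2. $\tilde U$ is twice Fréchet differentiable on $\mathcal O_s\subset H^s$, with $D^2\tilde U$ bounded and uniformly continuous on each $\mathcal O_s(R)$;
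3. equation (3.1) holds at every $\rho\in\mathcal O_{s+2}$.

The series in (3.1) then converges absolutely. If $\rho_0\in\mathcal O_{s+2}$, the solution of (2.1) is an Itô process in $H^s$. Condition 2 allows us to apply the Hilbert space Itô formula [9, Chapter 4] to $\tilde U(\rho_t)$ up to $\tau_R$.

**Proposition 3.2 (dynamic programming).** On $\mathcal O_r$,

$$
|U(\rho)|\le C\|\rho\|_{L^1},\qquad|U(\rho)-U(\rho')|\le C\|\rho-\rho'\|_{L^1}.\tag{3.2}
$$

Moreover, for $t>0$,

$$
U(\rho)=\inf_{\gamma\text{ strict}}\mathbb E\Big[\int_0^te^{-\tau}L(\rho_\tau,\gamma_\tau)\,d\tau+e^{-t}U(\rho_t)\Big].\tag{3.3}
$$

*Proof.* The extended cost $L(\cdot,\gamma)$ satisfies (3.2). By linearity and (2.2), so does $\mathcal J(\cdot,\gamma)$, uniformly in $\gamma$. Hence so does $U$.

Realize strict controls as predictable functionals on the canonical space of $Y$. Given the path up to $t$, the shifted control is strict for the later increments. By uniqueness for (2.1), its conditional cost is at least $U(\rho_t)$. This gives "$\ge$" in (3.3).

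For the converse, partition $\mathcal O_r$ into countably many Borel sets of $L^1$ diameter at most $\delta$. Choose a $\delta$-optimal control for one point of each set. After time $t$, use the control attached to the set containing $\rho_t$. Its conditional cost is at most $U(\rho_t)+C\delta$. $\square$

## 4. Smoothing by the observation noise

Put

$$
P_tF(\rho)=\mathbb EF(\rho_t^\circ),\qquad A^\gamma=\mathscr L^{\gamma*}-\mathscr L^{\circ*}.
$$

By uniqueness for (2.1), $(P_t)$ is a Markov semigroup. For the action $\circ$, the flow $\Phi$ depends only on $Y'=(Y^1,\dots,Y^q)$, and no averaging occurs in (2.6). If $\rho=e^w$, then

$$
\log\rho_t^\circ=w\circ\Phi_t^{-1}+\zeta_t=(w+Z_t-\log\det D\Phi_t)\circ\Phi_t^{-1}.\tag{4.1}
$$

We first compare a controlled filter with $\rho^\circ$ in a weak norm.

**Lemma 4.1.** Let $z_t=\rho_t-\rho_t^\circ$, where both solutions start from $\rho$. For every control and $t\le1$,

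$$
\big(\mathbb E\|z_t\|_0^2\big)^{1/2}\le Ct\|\rho\|_2,\qquad
\Big(\mathbb E\Big\|z_t-\int_0^tA^{\gamma_\tau}\rho\,d\tau\Big\|_0^2\Big)^{1/2}\le Ct^{5/4}\|\rho\|_4 .
$$

*Proof.* We have

$$
dz=(\mathscr L^{\gamma*}z+A^\gamma\rho^\circ)\,d\tau+\sum_k\mathscr B_k^*z\,dY^k .
$$

Use Lemma 2.4, the bound (2.2), and $2\langle z,f\rangle_0\le t^{-1}\|z\|_0^2+t\|f\|_0^2$. For $\tau\le t$ they give

$$
\mathbb E\|z_\tau\|_0^2\le(C+t^{-1})\int_0^\tau\mathbb E\|z_{\tau'}\|_0^2\,d\tau'+Ct^2\|\rho\|_2^2 .
$$

Gronwall's lemma proves the first estimate.

By (2.3), both $\mathbb E\|z_\tau\|_2^2$ and $\mathbb E\|\rho_\tau^\circ-\rho\|_2^2$ are at most $C\tau\|\rho\|_4^2$. Since $\|z\|_1^2\le\|z\|_0\|z\|_2$, we also get $\mathbb E\|z_\tau\|_1^2\le C\tau^{3/2}\|\rho\|_4^2$. The quantity in the second estimate equals

$$
\int_0^t\big(\mathscr L^{\gamma*}z+A^\gamma(\rho^\circ-\rho)\big)\,d\tau+\sum_k\int_0^t\mathscr B_k^*z\,dY^k .
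$$

The two terms have norms at most $Ct^{3/2}\|\rho\|_4$ and $Ct^{5/4}\|\rho\|_4$. $\square$

Write $\Delta_\eta F(w)=F(w+\eta)-F(w)$. The next lemma is the only place where Hypothesis 2.2(ii) enters.

**Lemma 4.2.** Let $v_t(w)=P_tU(e^w)$. For $N\ge1$, $0<t\le1$, $w\in H^r$ and $\|\eta\|_m\le1$,

$$
|\Delta_\eta^Nv_t(w)|\le C_N\|e^w\|_2\Big(\frac{\|\eta\|_m}{\sqrt t}\Big)^N .
$$

*Proof.* Put $y_\tau=t^{-1}\mathcal T(\eta\circ\Phi_\tau^{-1})$. Then

$$
\sum_{k>q}\int_0^ty_\tau^k\,h_k\circ\Phi_\tau\,d\tau=\eta .
$$

Condition on $Y'$. Now $\Phi$ and $y$ are deterministic, and the $Y^k$ with $k>q$ are still independent Wiener processes. Shifting them by $\lambda\int_0^\cdot y^k\,d\tau$ replaces $Z_t$ by $Z_t+\lambda\eta$. By (4.1), this has the same effect as replacing $w$ by $w+\lambda\eta$.

Let $f(w)=\mathbb E[U(\rho_t^\circ)\mid Y']$, where $\rho_0^\circ=e^w$. Put $I=\sum_{k>q}\int_0^ty^k\,dY^k$ and $\Lambda^2=\int_0^t|y_\tau|^2d\tau$. The Cameron–Martin formula gives

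$$
f(w+\lambda\eta)=\mathbb E\big[U(\rho_t^\circ)\,e^{\lambda I-\lambda^2\Lambda^2/2}\mid Y'\big].
$$

The $N$th derivative of the exponential at $\lambda=0$ is a Hermite polynomial in $I$. Its conditional second moment is $N!\,\Lambda^{2N}$.

Apply this with base point $w+\lambda\eta$, for $0\le\lambda\le N$. Since $e^{w+\lambda\eta}\le C_Ne^w$, the bound (3.2) yields

$$
\Big|\frac{d^N}{d\lambda^N}f(w+\lambda\eta)\Big|\le C_N\Lambda^N\,\mathbb E\big[\rho_t^\circ(1)^2\mid Y'\big]^{1/2}.
$$

The same bound therefore holds for $|\Delta_\eta^Nf(w)|$.

By (2.4), $\mathbb E\Lambda^{2N}\le C_N(\|\eta\|_m^2/t)^N$. Take expectations and use the Cauchy–Schwarz inequality and (2.2). $\square$

Call $\omega:H^n\to(0,\infty)$ a *weight* if, for each $R$, we have $\omega(w+\xi)\le C_R\,\omega(w)$ whenever $\|\xi\|_n\le R$. The following result passes from Cameron–Martin directions to all directions.

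**Proposition 4.3 (transfer of regularity).** Let $0<n<m$, $\kappa>1$ and $N\ge1$. Let $\omega$ be a weight on $H^n$. Suppose $v:H^n\to\mathbb R$ satisfies $|v|\le\omega$ and, for all $w\in H^n$,

$$
|\Delta_\xi v(w)|\le\omega(w)\|\xi\|_0\quad\text{if }\|\xi\|_n\le1,\tag{4.2}
$$

$$
|\Delta_\eta^Nv(w)|\le\omega(w)\|\eta\|_m^\kappa\quad\text{if }\|\eta\|_m\le1.\tag{4.3}
$$

Put

$$
\kappa'=\frac{\kappa}{1+(\kappa-1)(m-n)/m}.
$$

For every noninteger $\lambda\in(1,3)$ with $\lambda\le\kappa'$, the function $v$ is Fréchet $C^\lambda$ on $H^n$. Its $C^\lambda$ norm on the unit ball about $w$ is at most $C\omega(w)$.

*Proof.* Let $0<\delta=\|\xi\|_n\le1$ and $K=\delta^{-(\kappa'-1)/n}$. Write $\xi=\eta+\xi'$, where $\eta$ contains the Fourier modes with $(1+4\pi^2|j|^2)^{1/2}\le K$. Both parts have $H^n$ norm at most $\delta$, and

$$
\|\eta\|_m\le\delta K^{m-n}=\delta^{\kappa'/\kappa},\qquad\|\xi'\|_0\le\delta K^{-n}=\delta^{\kappa'} .
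$$

By (4.2), replacing each $v(w+i\xi)$, $0\le i\le N$, by $v(w+i\eta)$ costs at most $C\omega(w)\delta^{\kappa'}$. Together with (4.3), this gives

$$
|\Delta_\xi^Nv(w)|\le C\omega(w)\|\xi\|_n^{\lambda}\qquad\text{for }\|\xi\|_n\le1.\tag{4.4}
$$

It remains to apply the classical characterization of Hölder spaces by differences. We give the argument to show that its constants are uniform.

Let $E\subset H^n$ be any four-dimensional subspace, identified isometrically with $\mathbb R^4$. Put $f(x)=v(w+x)$ for $x\in E$. Fix a smooth probability density $\chi$ supported in the unit ball, and for $\delta\le1$ set

$$
M_\delta f(x)=f(x)-(-1)^N\int\Delta_{\delta z}^Nf(x)\,\chi(z)\,dz .
$$

The term $f(x)$ cancels. So $M_\delta$ is convolution with a fixed smooth compactly supported kernel, rescaled by $\delta$. By (4.4), $|M_\delta f-f|\le C\omega(w)\delta^\lambda$ on bounded sets.

Consequently, on bounded sets, the derivatives of order $j$ of

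$$
M_\delta^2f-M_{2\delta}^2f=(M_\delta+M_{2\delta})(M_\delta-M_{2\delta})f
$$

are at most $C_j\omega(w)\delta^{\lambda-j}$. Sum over $\delta=2^{-i}$, $i\ge1$, and add $M_1^2f$. This bounds the $C^\lambda$ norm of $f$ on the ball of radius two by $C\omega(w)$, independently of $E$.

Any four vectors lie in such a subspace. Hence the directional derivatives of $v$ of order less than $\lambda$ are bounded multilinear forms. They are Hölder continuous in the base point in operator norm, with the stated bound. They are therefore Fréchet derivatives. $\square$

## 5. Regularity theorem and uniqueness

**Theorem 5.1 (regularity).** Assume Hypotheses 2.1 and 2.2, and let

$$
0<\alpha<\frac{1-5\vartheta}{1+3\vartheta}.
$$

Then $U$ is twice Fréchet differentiable on $\mathcal O_s$, and its $C^{2,\alpha}$ norm is finite on each $\mathcal O_s(R)$. The value function $u$ is a classical solution of (1.2).

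*Proof.* Put $v(w)=U(e^w)$ and

$$
\omega_1(w)=\|e^w\|_2,\qquad\omega_2(w)=\omega_1(w)(1+\|w\|_s)^2 .
$$

Since $H^r\subset C^2$, these are weights on $H^r$ and $H^s$, respectively. By (3.2), $|v|\le C\omega_1$, and for $\|\xi\|_r\le1$,

$$
|\Delta_\xi v(w)|\le C\|e^w(e^\xi-1)\|_{L^1}\le C\omega_1(w)\|\xi\|_0 .\tag{5.1}
$$

For $n=r,s$, the map $\log:\mathcal O_n\to H^n$ is smooth, with all derivatives bounded on each convex set $\mathcal O_n(R)$. So regularity of $v$ gives regularity of $U$.

**Step 1 (the first derivative).** Equation (3.3), the bounds (3.2) and Lemma 4.1 give

$$
|U(\rho)-P_tU(\rho)|\le Ct\|\rho\|_2,\qquad\rho\in\mathcal O_r,\ t\le1.\tag{5.2}
$$

By Lemma 4.2, for $\|\eta\|_m\le1$,

$$
|\Delta_\eta^Nv(w)|\le C_N\omega_1(w)\Big(t+\big(\|\eta\|_m/\sqrt t\big)^N\Big).
$$

Given $\kappa\in(1,2)$, take $t=\|\eta\|_m^\kappa$ and choose $N$ with $N(1-\kappa/2)\ge\kappa$. This gives (4.3) with weight $C\omega_1$.

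Apply Proposition 4.3 with $n=r$, for which $(m-n)/m=\vartheta$. As $\kappa\uparrow2$, we have $\kappa'\uparrow2/(1+\vartheta)$. Hence, for every $0<\nu<(1-\vartheta)/(1+\vartheta)$, the function $v$ is Fréchet differentiable on $H^r$ and

$$
\|Dv(w)\|\le C\omega_1(w),\qquad\|Dv(w+\xi)-Dv(w)\|\le C\omega_1(w)\|\xi\|_r^\nu\quad(\|\xi\|_r\le1).\tag{5.3}
$$

The norms on the left are those of the dual of $H^r$. Also $|DU(\rho)[\xi]|\le C\|\xi\|_{L^1}$ by (3.2).

For $\rho\in\mathcal O_s$ we have $A^\gamma\rho\in H^r$. We may therefore define

$$
G(\rho)=\min_{\gamma\in\Gamma}\big\{L(\rho,\gamma)+DU(\rho)[A^\gamma\rho]\big\}-U(\rho).
$$

It satisfies $|G(\rho)|\le C\|\rho\|_2$.

**Step 2 (an integral equation).** We claim that

$$
U=P_tU+\int_0^tP_\tau G\,d\tau\qquad\text{on }\mathcal O_s .\tag{5.4}
$$

Fix $\rho\in\mathcal O_s$. Constants in this step may depend on $\rho$. The random vector $\xi_t=\int_0^tA^{\gamma_\tau}\rho\,d\tau$ satisfies $\|\xi_t\|_r\le Ct$. Consider

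$$
E_t=U(\rho_t)-U(\rho_t^\circ)-DU(\rho)[\xi_t].
$$

Fix a small $\delta>0$ and let $\Omega_t=\{\|\rho_t^\circ-\rho\|_r\le\delta\}$. On this event, for small $t$, the segment from $\rho_t^\circ$ to $\rho_t^\circ+\xi_t$ lies in $\mathcal O_r$, within distance $2\delta$ of $\rho$. By (3.2) and (5.3),

$$
|E_t|\le C\|\rho_t-\rho_t^\circ-\xi_t\|_0+C\delta^\nu t\qquad\text{on }\Omega_t .
$$

Lemma 4.1 also gives $\mathbb E|E_t|^2\le Ct^2$. Hence

$$
\mathbb E|E_t|\le Ct\big(t^{1/4}+\delta^\nu+\mathbb Q(\Omega_t^c)^{1/2}\big).
$$

The last probability does not depend on the control and tends to zero with $t$. Since $\delta$ is arbitrary, $\mathbb E|E_t|=o(t)$ uniformly over controls.

Insert this in (3.3), and use (2.3) to freeze $\rho_\tau$ in the running cost. We obtain

$$
U(\rho)=P_tU(\rho)-tU(\rho)+\inf_\gamma\mathbb E\int_0^t\big\{L(\rho,\gamma_\tau)+DU(\rho)[A^{\gamma_\tau}\rho]\big\}d\tau+o(t).
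$$

A constant control attains this infimum. Thus $(U-P_tU)/t\to G$ pointwise on $\mathcal O_s$.

By (5.2), (2.2) and the semigroup property, $t\mapsto P_tU(\rho)$ is locally Lipschitz. Dominated convergence shows that its right derivative is $-P_tG(\rho)$. This proves (5.4).

**Step 3 (Hölder continuity of the Hamiltonian).** Put $F^\gamma(w)=e^{-w}A^\gamma e^w$, so that

$$
DU(e^w)[A^\gamma e^w]=Dv(w)[F^\gamma(w)].
$$

The function $F^\gamma(w)$ is a linear combination of $1$, $\partial_iw$, $\partial_iw\,\partial_jw$ and $\partial_{ij}w$, with smooth coefficients. For $\|\xi\|_s\le1$, it follows that

$$
\|F^\gamma(w)\|_r\le C(1+\|w\|_s)^2,\qquad\|F^\gamma(w+\xi)-F^\gamma(w)\|_r\le C(1+\|w\|_s)\|\xi\|_s .
$$

Let $g(w)=G(e^w)$. By (5.3) and the Lipschitz bounds for $L$ and $U$,

$$
|\Delta_\xi g(w)|\le C\omega_2(w)\|\xi\|_s^\nu\qquad\text{for }\|\xi\|_s\le1 .
$$

For larger $\xi$ we use $|g|\le C\omega_1$. Thus, for all $\xi\in H^s$,

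$$
|\Delta_\xi g(w)|\le C\big(\omega_2(w)+\omega_1(w+\xi)\big)\|\xi\|_s^\nu .
$$

Apply this at the point $w\circ\Phi_\tau^{-1}+\zeta_\tau$, with $\xi=\eta\circ\Phi_\tau^{-1}$. By (4.1), the two factors $\omega_1$ are the $H^2$ norms of the solutions $\rho^\circ_\tau$ started from $e^w$ and $e^{w+\eta}$. Hölder's inequality with (2.2), (2.4) and (2.5) gives

$$
|P_\tau G(e^{w+\eta})-P_\tau G(e^w)|\le C\omega_2(w)\|\eta\|_m^\nu,\qquad\tau\le1,\ \|\eta\|_m\le1.\tag{5.5}
$$

**Step 4 (the second derivative).** Combine (5.4), (5.5) and Lemma 4.2. For $w\in H^s$, $\|\eta\|_m\le1$ and $t\le1$,

$$
|\Delta_\eta^Nv(w)|\le C_N\omega_2(w)\Big(t\|\eta\|_m^\nu+\big(\|\eta\|_m/\sqrt t\big)^N\Big).
$$

Given $\kappa\in(1,2+\nu)$, take $t=\|\eta\|_m^{\kappa-\nu}$ and $N$ large. This gives (4.3) with weight $C\omega_2$. Condition (4.2) holds by (5.1).

Apply Proposition 4.3 with $n=s$. Since $(m-s)/m\le\vartheta$, we have $\kappa'\ge\kappa/(1+(\kappa-1)\vartheta)$. We may take $\kappa$ arbitrarily close to $(3+\vartheta)/(1+\vartheta)$. The lower bound for $\kappa'$ then approaches

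$$
\frac{3+\vartheta}{1+3\vartheta}=2+\frac{1-5\vartheta}{1+3\vartheta}.
$$

This proves the asserted regularity.

**Step 5 (the equation).** Let $\rho\in\mathcal O_{s+2}$. By (5.4) and the Markov property, $U(\rho_t^\circ)+\int_0^tG(\rho_\tau^\circ)\,d\tau$ is a martingale. By Itô's formula, its drift is

$$
\frac12\sum_kD^2U(\rho_t^\circ)[\mathscr B_k^*\rho_t^\circ,\mathscr B_k^*\rho_t^\circ]+DU(\rho_t^\circ)[\mathscr L^{\circ*}\rho_t^\circ]+G(\rho_t^\circ).
$$

This drift vanishes for almost every $t$. It is continuous in $t$, because $\rho^\circ$ is continuous in $H^{s+2}$. So it vanishes at $t=0$, which is (3.1). $\square$

For a classical solution $\tilde u$, define

$$
\mathcal H(\rho,\gamma)=L(\rho,\gamma)+D\tilde U(\rho)[\mathscr L^{\gamma*}\rho],\qquad
\Xi(\rho,\gamma)=\mathcal H(\rho,\gamma)-\min_\Gamma\mathcal H(\rho,\cdot).
$$

The function $\mathcal H$ is continuous on $\mathcal O_{s+2}\times\Gamma$ and $1$-homogeneous in $\rho$. It therefore has a Borel minimizer $\hat\gamma:\mathcal D_{s+2}\to\Gamma$.

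Put $t_\delta=\delta\lfloor t/\delta\rfloor$. The *sampled feedback* $\gamma_t^\delta=\hat\gamma(\pi_{t_\delta})$, constructed one interval at a time, is a strict control.

**Theorem 5.2 (verification and uniqueness).** Under Hypotheses 2.1 and 2.2, $u$ is the only classical solution in the sense of Definition 3.1. For every $\mu\in\mathcal D_{s+2}$ and every weak control,

$$
\mathcal J(\mu,\gamma)=u(\mu)+\mathbb E\int_0^\infty e^{-t}\,\Xi(\rho_t,\gamma_t)\,dt.\tag{5.6}
$$

Thus $\gamma$ is optimal if and only if $\Xi(\rho_t,\gamma_t)=0$ almost everywhere. Moreover, $\mathcal J(\mu,\gamma^\delta)\to u(\mu)$ as $\delta\to0$.

*Proof.* Let $\tilde u$ be any classical solution, and let $\tau=\tau_R\wedge T$. Itô's formula and (3.1) give

$$
\mathbb E\Big[\int_0^\tau e^{-t}L(\rho_t,\gamma_t)\,dt+e^{-\tau}\tilde U(\rho_\tau)\Big]=\tilde u(\mu)+\mathbb E\int_0^\tau e^{-t}\,\Xi(\rho_t,\gamma_t)\,dt.\tag{5.7}
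$$

We have $|\tilde U(\rho)|\le C\rho(1)$. Let $R\to\infty$ and then $T\to\infty$, using (2.2) on the left and monotone convergence on the right. This proves (5.6) with $\tilde u$ in place of $u$. In particular, $\tilde u(\mu)\le u(\mu)$.

For $\rho,\rho'\in\mathcal O_{s+2}(R)$, conditions 1 and 2 of Definition 3.1 give

$$
\begin{aligned}
\big|D\tilde U(\rho)[\mathscr L^{\gamma*}\rho]-D\tilde U(\rho')[\mathscr L^{\gamma*}\rho']\big|
&\le C_R\|\rho-\rho'\|_s\|\mathscr L^{\gamma*}\rho\|_s+C\|\mathscr L^{\gamma*}(\rho-\rho')\|_{L^1}\\
&\le C_R\|\rho-\rho'\|_s .
\end{aligned}\tag{5.8}
$$

Hence $\Xi(\rho_t,\gamma_t^\delta)\le C_R\|\rho_t-\rho_{t_\delta}\|_s$ before $\tau_R$.

Since $\rho_t(1)$ is a martingale, the expected cost after $\tau$ is at most $C\,\mathbb E[e^{-\tau}\rho_\tau(1)]$. Thus (5.7), (2.2), (2.3) and (2.7) yield

$$
\mathcal J(\mu,\gamma^\delta)-\tilde u(\mu)\le C_{\mu,R,T}\sqrt\delta+C_{\mu,T}R^{-1/2}+Ce^{-T}.
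$$

Let $\delta\to0$, then $R\to\infty$, then $T\to\infty$. We get $\mathcal J(\mu,\gamma^\delta)\to\tilde u(\mu)$. So $u=\tilde u$ on $\mathcal D_{s+2}$, and by density on $\mathcal D_s$. $\square$

## 6. Application to partially observed diffusions

### 6.1. The separation theorem

**Hypothesis 6.1.** The set $\Gamma\subset\mathbb R^l$ is convex and compact, with nonempty interior. The coefficients $b$ and $a$ are affine in $\gamma$. The function $L(\mu,\cdot)$ is $C^1$ and strongly convex, uniformly in $\mu$. Its gradient $\nabla_\gamma L$ is Lipschitz in $\mu$ for total variation, uniformly in $\gamma$.

For example, take $b=b_0(x)+\sum_i\gamma_ib_i(x)$, an uncontrolled $\sigma^1$, and running cost $f(x)+|\gamma|^2$ with $f$ bounded and Borel. Nothing is assumed convex in $x$.

**Theorem 6.2 (separation).** Assume Hypotheses 2.1, 2.2 and 6.1. The minimizer $\hat\gamma$ is unique, and it is Lipschitz for $\|\cdot\|_s$ on each $\mathcal D_{s+2}\cap\mathcal O_{s+2}(R)$. For every $\mu\in\mathcal D_{s+2}$:

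1. equation (2.1) with $\gamma_t=\hat\gamma(\pi_t)$ has a pathwise unique solution continuous in $\mathcal O_{s+2}$, and this solution is adapted to $Y$;
2. the resulting strict control is optimal, and every optimal weak control coincides with it almost everywhere;
3. under this control, $Y$ and $\beta$ generate the same augmented filtration on every finite time interval.

*Proof.* The function $\mathcal H(\mu,\cdot)$ is uniformly strongly convex, so its minimizer is unique. Adding the variational inequalities at two minimizers gives

$$
|\hat\gamma(\mu)-\hat\gamma(\mu')|\le C\sup_\gamma|\nabla_\gamma\mathcal H(\mu,\gamma)-\nabla_\gamma\mathcal H(\mu',\gamma)|\le C_R\|\mu-\mu'\|_s .\tag{6.1}
$$

The last inequality is proved as (5.8), with $\partial_{\gamma_i}\mathscr L^{\gamma*}$ in place of $\mathscr L^{\gamma*}$.

**Step 1 (stability).** Let $\gamma,\gamma'$ be two controls on the same space, with solutions $\rho,\rho'$ starting from $\mu$. Let $\tau$ be the first time that either solution leaves $\mathcal O_{s+2}(R)$.

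The difference $z=\rho-\rho'$ solves (2.1) with the additional drift $(\mathscr L^{\gamma*}-\mathscr L^{\gamma'*})\rho'$. Before $\tau$, this drift has $H^s$ norm at most $C_R|\gamma-\gamma'|$. Lemma 2.4 with $n=s$ gives

$$
\mathbb E\|z_{t\wedge\tau}\|_s^2\le C_{R,T}\,\mathbb E\int_0^{t\wedge\tau}|\gamma_{t'}-\gamma'_{t'}|^2dt',\qquad t\le T.\tag{6.2}
$$

For two closed-loop solutions, (6.1), (6.2) and Gronwall's lemma give $z=0$. This is pathwise uniqueness.

**Step 2 (existence and optimality).** Take $\gamma=\gamma^\delta$ and $\gamma'=\gamma^{\delta'}$. Before $\tau$,

$$
|\gamma_t^\delta-\gamma_t^{\delta'}|\le C_R\big(\|z_t\|_s+\|\rho_t-\rho_{t_\delta}\|_s+\|\rho'_t-\rho'_{t_{\delta'}}\|_s\big).
$$

Use (6.2), (2.3) and Gronwall's lemma before $\tau$. After $\tau$, use (2.7) and the boundedness of $\Gamma$. This gives

$$
\mathbb E\int_0^T|\gamma_t^\delta-\gamma_t^{\delta'}|^2dt\le C_{\mu,R,T}(\delta+\delta')+C_{\mu,T}/R .
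$$

Therefore $\gamma^\delta$ converges in $L^2(\Omega\times[0,T])$, for every $T$, to a strict control $\gamma^*$.

By (6.2) and (2.7), the corresponding filters converge in $H^s$ in probability. Then (6.1), (2.3) and (2.7) give $\gamma_t^*=\hat\gamma(\pi_t^*)$ almost everywhere. This proves assertion 1.

By (5.6), a weak control is optimal exactly when it solves the closed-loop equation. Pathwise uniqueness proves assertion 2.

**Step 3 (the innovation).** Under $\mathbb P$, the closed-loop equation reads

$$
d\rho=\mathscr L^{\hat\gamma(\pi)*}\rho\,dt+\sum_k\mathscr B_k^*\rho\,\big(d\beta^k+\pi(h_k)\,dt\big).
$$

Consider two solutions driven by the same $\beta$. Compared with Step 1, the drift of $\|z\|_s^2$ has the additional terms

$$
2\sum_k\pi(h_k)\langle z,\mathscr B_k^*z\rangle_s+2\sum_k(\pi-\pi')(h_k)\langle z,\mathscr B_k^*\rho'\rangle_s .
$$

Before $\tau$ these are at most $C_R\|z\|_s^2$, by Lemma 2.4 and Hypothesis 2.2(i). So pathwise uniqueness holds for this equation too.

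By the Yamada–Watanabe theorem in the general form of [22], weak existence and pathwise uniqueness imply that the solution is adapted to the driving noise. Hence $\pi$ and $Y=\beta+\int\pi(h)\,dt$ are adapted to $\beta$. Conversely, $\beta$ is adapted to $Y$ by assertion 1. $\square$

### 6.2. Finite and smooth sensors

The value function of a model with finitely many smooth channels is a uniform limit of the classical solutions above.

**Corollary 6.3.** Assume Hypotheses 2.1 and 2.2. Let $u^\varepsilon$ be the value function obtained by replacing $h_k$ with $\varepsilon h_k$ for $k>q$. Theorems 5.1 and 5.2 apply for every $\varepsilon>0$. The function $u^0$ is the value of the problem with only the first $q$ channels, and

$$
\sup_{\mathcal D_r}|u^\varepsilon-u^0|\le C\varepsilon .
$$

*Proof.* Hypothesis 2.2 is preserved for $\varepsilon>0$. For $\varepsilon=0$ the channels $k>q$ are independent noise, and conditioning on them shows that they do not lower the value.

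Fix a control. The flow $\Phi$ does not depend on $\varepsilon$. Let $Z^\varepsilon$ be the exponent in (2.6). For each $x$, the probabilities with densities $e^{Z_t^0(x)}$ and $e^{Z_t^\varepsilon(x)}$ have relative entropy at most $C\varepsilon^2t$, by Girsanov's theorem. Pinsker's inequality and (2.6) give $\mathbb E\|\rho_t^\varepsilon-\rho_t^0\|_{L^1}\le C\varepsilon\sqrt t$. Integrate against $e^{-t}$ and take the infimum over controls. $\square$

The regularity itself need not survive this limit. The next theorem covers finitely many smooth channels, and also images blurred by a Gaussian kernel. Put $e_j(x)=\cos(2\pi jx_1)$.

**Theorem 6.4.** Assume Hypothesis 2.1, with $L$ concave in $\mu$. Suppose that $\sum_k\|h_k\|_n^2<\infty$ for every $n$. There are numbers $c_j>0$, decaying faster than every power of $j$, with the following property. For every $\lambda>0$, the value function for the cost

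$$
L(\mu,\gamma)-\lambda\sum_{j\ge1}c_j|\mu(e_j)|
$$

is not $C^{1,\alpha}$ on any nonempty open subset of $\mathcal D_n$, for any $n\ge d+2$ and $\alpha\in(0,1)$.

The added term comes from an ordinary cost that is smooth in $x$. Give the controller a further decision $(p_j)\in[-1,1]^{\mathbb N}$ that does not affect the dynamics, and charge $\lambda\sum_jc_jp_je_j(x)$.

*Proof.* Lemma 2.5 now holds for every $n\ge2$. For a smooth positive probability density $\mu$, the numbers

$$
\delta_j(\mu)=\sup_\gamma\sup_{t\le1}\mathbb E|\rho_t(e_j)|
$$

therefore decay faster than every power of $j$.

Let $\mathcal S$ be the countable set of positive trigonometric polynomials with rational coefficients and integral one. It is dense in every $\mathcal D_n$. By a diagonal argument, choose $n_j\to\infty$ so slowly that, for each $\mu\in\mathcal S$,

$$
\varepsilon_j:=j^{-n_j}\ge8\delta_j(\mu)\qquad\text{for all large }j .
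$$

Set $c_j=j^{-\sqrt{n_j}}$.

Fix $\mu\in\mathcal S$, a large $j$ and a control. Let $\xi_t$ solve (2.1) from $e_j$. By (2.2),

$$
\mathbb E\xi_t(e_j)=\tfrac12+\mathbb E\int_0^t\xi_\tau(\mathscr L^{\gamma_\tau}e_j)\,d\tau\ge\tfrac12-Cj^2t\ge\tfrac14\qquad\text{for }t\le cj^{-2}.
$$

The solutions starting from $\mu\pm\varepsilon_je_j$ are $\rho_t\pm\varepsilon_j\xi_t$. Every term of the extended cost is concave in $\rho$. In the second difference of $\mathcal J$ we may thus keep only the $j$th added term and only the times $t\le cj^{-2}$. Since $|x+y|+|x-y|-2|x|\ge2|y|-2|x|$, we obtain

$$
2\mathcal J(\mu,\gamma)-\mathcal J(\mu+\varepsilon_je_j,\gamma)-\mathcal J(\mu-\varepsilon_je_j,\gamma)\ge c'\lambda c_jj^{-2}\varepsilon_j .
$$

Bound the last two costs below by the value function, and minimize the first over $\gamma$. This gives

$$
2u(\mu)-u(\mu+\varepsilon_je_j)-u(\mu-\varepsilon_je_j)\ge c'\lambda c_jj^{-2}\varepsilon_j .
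$$

If $u$ were $C^{1,\alpha}$ near $\mu$ in $\mathcal D_n$, the left side would be at most $C(\varepsilon_jj^n)^{1+\alpha}$. Then $j^{\alpha n_j-\sqrt{n_j}-2-n(1+\alpha)}$ would be bounded, which is false. $\square$

**Remark 6.5.** Take a static signal, $b=\sigma^1=\sigma^2=0$, and the cost $L(\mu)=-|\mu(f)|$ with $f$ smooth.

(a) *Regularity cannot extend to all measures.* A Dirac mass is a stationary filter for every sensor. So $u(\delta_x)=-|f(x)|$, which is not differentiable at a simple zero of $f$.

(b) *Finitely many bounded channels do not suffice, even if they are rough.* From $\mu=1$ we have $\rho_t=\exp(h\cdot Y_t-t|h|^2/2)$. Choose a trigonometric polynomial $f\ne0$ orthogonal to all polynomials in $h$ of degree at most two. The Wiener chaos expansion gives $\mathbb E|\rho_t(f)|\le Ct^{3/2}$ for $t\le1$. The solution $\xi_t=f\rho_t$ starting from $f$ satisfies $\mathbb E\xi_t(f)=\|f\|_0^2$. Repeating the last proof on $t\le c\varepsilon^{2/3}$ gives

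$$
2u(1)-u(1+\varepsilon f)-u(1-\varepsilon f)\ge c'\varepsilon^{5/3}.
$$

Hence $u$ is not twice differentiable at the uniform density.

## 7. Conclusion

On the torus, a resolving sensor makes the HJB equation of the controlled K-S equation classically solvable on positive Sobolev densities. The sensor may be arbitrarily faint and the signal may be degenerate. Under Hypothesis 6.1, this regularity gives a unique optimal control, which is an observation-adapted feedback of the filter. Smooth sensors have no such general regularizing effect.

The threshold $\vartheta<1/5$ comes from two applications of Proposition 4.3, and we do not claim that it is sharp. Blurs of low order, signals on $\mathbb R^d$, and controlled $h$ or $\sigma^2$ are not covered. In the last case the equation becomes fully nonlinear.
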